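# Limits on Omitting Sub-Tasks from Circuit Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded fan-in circuits become efficiently learnable when every training example lists the values of all gates. This is the decomposition behind the universality result of Wies, Levine and Shashua. We ask how many of these labels a teacher can omit. The teacher may inspect the whole circuit, but must keep the gates in order and make one choice for all input distributions.

For large constant fan-in $\Delta$, we construct circuits with $s$ gates in which omitting a $C\log\Delta/\Delta$ fraction of the labels prevents efficient learning, however the labels are chosen. Statistical query learners then need complexity $2^{\Omega(s^{1-\delta})}$, unconditionally, for any fixed $\delta>0$ and $C=C(\delta)$. A polynomial-time learner of any kind would give a non-uniform polynomial-time learner for DNF formulas. Conversely, an $\Omega(\sqrt{\log\Delta/\log\log\Delta}/\Delta)$ fraction can always be omitted, and for triangle-free wirings the optimal fraction is $\Theta(\log\Delta/\Delta)$. For fan-in two, slightly more than half of the labels suffice, and a positive constant fraction is necessary in the same two senses. The main tool is a family of bounded-degree acyclic graphs in which every set of a prescribed density contains a path of length $s^{1-\delta}$.

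## 1 Introduction

Sequence models learn multi-step tasks far more easily when their training data spell out the steps. Wies et al. (2023) gave a general account of this effect. They represent the task by a Boolean circuit and append the value of every gate to the input. Each appended token depends on $O(1)$ earlier tokens, so it can be learned separately. Without these tokens, learning circuits is hard under standard assumptions.

This construction uses one label per gate, and its authors ask what happens when less supervision is available. For their main example, bit-subset parity, most labels are unnecessary. Writing every $k$-th partial sum shortens the sequence by a factor of $k$ and leaves sub-tasks of fan-in $O(k)$. Any constant factor can therefore be saved at polynomial cost (see Malach, 2024). One might expect the same of every circuit, provided the teacher chooses the written gates well.

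Hardness of end-to-end learning does not rule this out. Placing hard instances side by side only forces the teacher to write one gate from each. The instances must grow in size to be hard, so this is a vanishing fraction of all gates.

We show that the expectation is false. There are circuits of bounded fan-in in which 99% of the gates must be written. Our main result is the following.

**Theorem 1** (Informal). *Consider circuits with $s$ gates and large constant fan-in $\Delta$. For each circuit, a teacher selects gates to omit from the ordered list of gate values. The learner must succeed on every input distribution.*

- *The teacher can omit an $\Omega(\sqrt{\log\Delta/\log\log\Delta}/\Delta)$ fraction of the gates and keep learning polynomial. For triangle-free wirings the fraction improves to $\Omega(\log\Delta/\Delta)$.*
- *There are triangle-free wirings on which every teacher that omits a $C\log\Delta/\Delta$ fraction fails. Statistical query learning then has complexity $2^{\Omega(s^{0.99})}$. Polynomial-time learning is impossible unless DNF formulas are learnable in non-uniform polynomial time.*

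The paper makes three contributions:

1. We give a lower bound, for every choice of omitted gates, on the fraction that must be written. This fraction tends to one with the fan-in. At fan-in two it is a positive constant that does not depend on the learner's polynomial running time.
2. We give omission rules that match the bound up to a constant for triangle-free wirings, and up to $O(\sqrt{\log\Delta\log\log\Delta})$ in general.
3. We construct acyclic graphs of in-degree $O_\delta(\rho^{-1}\log\rho^{-1})$ in which every set of density $\rho$ contains a path with $s^{1-\delta}$ vertices. This degree is optimal in order among triangle-free graphs.

Section 3 defines the model, and Section 4 gives the positive results. Section 5 presents the graphs. Section 6 turns them into hard learning problems. Full proofs are in the appendices.

## 2 Related Work

Many positive results have followed Wies et al. (2023). They cover linear next-token predictors (Malach, 2024; Joshi et al., 2025) and Transformers trained on parity (Kim & Suzuki, 2025). Huang et al. (2026) and Tsilivis et al. (2026) remove the intermediate tokens of parity gradually, in a curriculum that begins with those tokens present. Daniely (2026) supervises a circuit through random majorities of its gates.

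The closest work on our question is Malach (2024), who introduced length complexity. He showed that parities need $\Theta(d/k)$ tokens when each token is a parity of $k$ earlier ones, and that $O(\log d)$ threshold tokens suffice. His lower bound concerns one class of predictors, and its constant vanishes as $k$ grows. We know of no earlier bound that forces a fixed fraction of teacher-chosen gates against all polynomial-time learners.

Graphs that retain long paths after vertex deletions are called depth-robust (Erdős et al., 1975). Schnitger (1983) constructed bounded-degree graphs that keep depth $s^{1-\delta}$ after a small constant fraction is deleted. Alwen et al. (2018) allow any constant fraction below one to be deleted and keep linear depth, but use in-degree $O(\log s)$. We need bounded degree together with a deleted fraction close to one, and the right dependence between the two.

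Several ingredients come from earlier work. Sampling edges at a random scale follows Alwen et al. (2017). That multi-scale graphs have no good coarse ordering underlies the examples of Charikar et al. (2007) and Guruswami et al. (2008). Our general omission rule adapts the random independent set argument of Shearer (1995) and Alon (1996). The reduction from DNF is prediction-preserving in the sense of Pitt & Warmuth (1990).

## 3 The Analyzed Supervision Model

A *circuit* on $x\in\{0,1\}^d$ is a list of gates $z_1,\dots,z_s$. Each gate applies an arbitrary Boolean function to at most $\Delta$ inputs and earlier gates. The answer is $y=z_s$.

The *wiring* records what each gate reads, but not the function it applies. The *gate graph* on $[s]$ has an edge $u\to v$ when gate $v$ reads gate $u$, and we then call $u$ a parent of $v$. A wiring is *triangle-free* if this graph has no triangle when directions are ignored.

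A *schedule* assigns to each circuit a set $S\subseteq[s-1]$ of omitted gates. A training example is
$$\big(x,\ (z_v(x))_{v\notin S}\big),$$
with the written gates in their original order. The decomposition of Wies et al. is the schedule $S=\emptyset$. A schedule may use unlimited computation and may depend on the whole circuit. It is *structural* if it depends only on the wiring.

The learner must predict $y$ from $x$ alone, in the PAC sense, for every target circuit and input distribution. Its hypothesis is unrestricted. In our negative results it is also given the wiring and $S$.

A *statistical query* (SQ) learner does not see examples. It submits functions of an example with values in $[-1,1]$ and receives their expectations up to a tolerance $\tau$ (Kearns, 1998). This includes gradient descent on the population loss with bounded per-example gradients and finite precision.

Our computational hardness result uses the following assumption.

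**DNF assumption.** DNF formulas cannot be PAC learned in polynomial time with polynomial advice.

Hardness of learning DNF follows from the hardness of refuting random $k$-SAT (Daniely & Shalev-Shwartz, 2016), which Wies et al. also use. It also follows from local pseudorandom generators of polynomial stretch (Daniely & Vardi, 2021). We need the non-uniform version of either.

Throughout, $\log$ has base two and $h$ is the binary entropy. All paths are directed.

## 4 Learnability with Omitted Sub-Tasks

Omissions are harmless as long as they do not form long paths.

**Lemma 1.** *Suppose that every path inside $S$ has at most $L$ vertices. Then each written gate is a function of at most $N=\Delta^{L+1}$ inputs and earlier written gates. For constant $N$, the answer is learnable to error $\epsilon$ in time $\mathrm{poly}(d,s,1/\epsilon)$, from examples or from statistical queries.*

*Proof.* Substitute the definitions of omitted gates into a written gate. This stops after $L$ rounds and leaves at most $N$ arguments.

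For each written position there are at most $2^{2^N}(d+s)^N$ candidate functions of $N$ earlier positions, and one of them is correct. Estimate all their errors to within $\epsilon/(2s)$ and choose the best. Its error is at most $\epsilon/s$. At test time, apply the chosen functions in order. As in Lemma 1 of Wies et al., the first mistake occurs on a correct prefix, so a union bound gives error at most $\epsilon$. ∎

The sequences in Lemma 1 have the constant fan-in property that Wies et al. require of a decomposition. We do not use their analysis of recurrent networks.

**Theorem 2.** *In each case below there is a structural schedule that omits at least $\rho s-1$ gates and satisfies Lemma 1 with $L$ independent of $d$ and $s$.*

*(a) For every $\Delta\ge2$ and fixed $\eta>0$, with $\rho=(1-\eta)/(\lfloor\Delta/2\rfloor+1)$.*

*(b) For all sufficiently large $\Delta$, with $\rho=\Omega\big(\sqrt{\log\Delta/\log\log\Delta}\,/\Delta\big)$.*

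*(c) For triangle-free wirings, with $\rho=(\ln(2\Delta)-1)/(2\Delta)$.*

*Proof.* Part (a) uses a greedy coloring, and part (c) omits an independent set. For (b), we give each omitted gate a subinterval of $[0,1)$ and require the intervals to move right along edges. Gates competing for the same interval can share it by subdividing it in topological order. This makes a random assignment, with suitable weights, omit many gates. The details are in Appendix A. ∎

## 5 Wirings in Which Every Large Set Is Deep

We now construct graphs on which Lemma 1 cannot be applied to any large set. A *comb of order $t$* consists of $t$ disjoint paths with $t+1$ vertices each, called teeth, whose last vertices form a path, called the spine.

**Theorem 3.** *For every $\delta\in(0,1)$ there is $C_0$ with the following property. For every $\rho\in(0,1/2]$ and all sufficiently large $s$, there is a directed graph on $[s]$ such that:*

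1. *all edges point forward, and all edges $v\to v+1$ are present;*
2. *the graph is triangle-free and has in-degree at most $C_0\rho^{-1}\log(1/\rho)$;*
3. *every set of at least $\rho s$ vertices contains a path with at least $s^{1-\delta}$ vertices and a comb of order $\lceil s^{1/5}\rceil$.*

*Proof.* We sample edges between the two halves of a random dyadic interval at a random scale. A set with no long path has a labeling with few values that increases along edges. Such a labeling has too little entropy to separate the two halves at most scales. A random edge therefore violates it with probability $\Omega_\delta(\rho^2)$.

There are too many labelings for a direct union bound. We instead certify violations using one threshold per interval. A vertex then matters only through its comparisons with a few thresholds, and an $\varepsilon$-net bound applies. Combs come from using fine scales for the teeth and coarse scales for the spine. The details are in Appendix B. ∎

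The independent set in Theorem 2(c) shows that every triangle-free graph with property 3 has in-degree $\Omega(\rho^{-1}\log(1/\rho))$ as $\rho\to0$.

## 6 Hardness for Every Schedule

**Theorem 4.** *For every $\delta\in(0,1)$ there is $C$ with the following property. Let $\Delta\ge2$ satisfy $\rho:=C\log\Delta/\Delta\le1/2$. For all sufficiently large $s$ there is a triangle-free wiring with $s$ gates, fan-in at most $\Delta$ and at most $\Delta s$ inputs. Every schedule that omits at least $\rho s$ gates from each circuit with this wiring satisfies the following.*

*(a) There is an input distribution on which SQ learning is hard. If a learner makes $Q$ queries of tolerance $\tau$ and, for every target, reaches error at most $1/2-\tau$ with probability at least $1/2$, then*
$$(Q+1)/\tau^2\ \ge\ 2^{\,s^{1-\delta}-1}.$$

*(b) If the schedule is structural, the distribution in (a) can be taken to be uniform.*

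*(c) Under the DNF assumption, no polynomial-time algorithm PAC learns these circuits for all large $s$.*

A fixed wiring carries only $2^{O_\Delta(s)}$ circuits, so that many queries suffice with no intermediate labels at all. Part (a) comes close to this bound, although the learner may see almost every gate.

The circuits are built on the graph of Theorem 3 with density parameter $\rho/4$. Let $b=\lceil8/\rho\rceil$. Gate $v$ has the following inputs of its own:

- a control bit $c_{v,u}$ for each parent $u$;
- data bits $x_{v,1},\dots,x_{v,b}$;
- a mode bit $o_v$ and a negation bit $a_v$.

A key $\kappa\in\{0,1\}^{[s]\times[b]}$ specifies the gate functions. Let $T_v$ be the list of all the bits $c_{v,u}\wedge z_u$ and $\kappa_{v,i}\wedge x_{v,i}$. Define
$$z_v=a_v\oplus\begin{cases}\mathrm{XOR}(T_v)&o_v=0,\\ \mathrm{OR}(T_v)&o_v=1.\end{cases}\tag{1}$$

The teacher sees $\kappa$. It may omit gates whose keys are easy, or encode part of the key in its choice of $S$. The next lemma handles both possibilities.

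**Lemma 2.** *Let $K$ be a set containing at least a $2^{-s}$ fraction of all keys, and let $|S|\ge\rho s$. There are $S'\subseteq S$ with $|S'|\ge|S|/4$ and indices $i(v)\in[b]$ such that $(\kappa_{v,i(v)})_{v\in S'}$ takes every value in $\{0,1\}^{S'}$ as $\kappa$ ranges over $K$.*

*Proof.* Put $r=b|S|\ge8s$. The projection of $K$ to the coordinates $S\times[b]$ has size at least
$$2^{r-s}\ge2^{7r/8}>2^{h(1/4)r}\ge\sum_{j\le r/4}\binom rj .$$
By the Sauer–Shelah lemma (Sauer, 1972), it shatters more than $r/4$ coordinates. These belong to more than $|S|/4$ gates. Keep one coordinate for each such gate. ∎

*Proof of Theorem 4.* Some set $S$ is chosen for at least a $2^{-s}$ fraction of the keys. Apply Lemma 2 to these keys, and find a path or a comb inside $S'$. The control bits can make the path compute an unknown parity, or the comb compute an unknown DNF formula. Every written gate then equals either zero or the answer. The details are in Appendix C. ∎

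Replacing each gate by a circuit of constant size gives a bound for fan-in two.

**Corollary 1.** *For circuits of fan-in two:*

- *For every fixed $\eta>0$, a structural schedule writes at most $(1/2+\eta)s+1$ gates and permits polynomial-time learning on every distribution.*
- *For every $\delta\in(0,1)$ there is $c>0$ and, for all large $s$, a wiring on which conclusions (a)–(c) of Theorem 4 hold for every schedule that writes at most $cs$ gates.*

*Proof.* The first item is Theorem 2(a). The second is proved in Appendix C. ∎

Theorem 1 follows from Theorems 2 and 4.

## 7 Discussion

For parity, supervision can be traded smoothly against running time. For general circuits in the distribution-free model, choosing which gates to write gives no such trade-off. On the wirings of Theorem 4, omitting a small multiple of $\log\Delta/\Delta$ of the labels keeps learning polynomial. Omitting a large multiple makes the SQ complexity nearly exponential. In this sense the decomposition of Wies et al. has almost optimal length among decompositions made of the circuit's own gates.

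**Limitations.** Our lower bounds require the teacher to commit before seeing either the input distribution or the gate functions. The hard instances then activate only part of the circuit. We do not know the answer for a teacher who sees both.

The tokens must also be gate values of the given circuit, in order. The bounds do not cover newly designed sub-tasks, so they do not settle the question of Wies et al. about learning parity from $O(1)$ arbitrary sub-tasks.

Finally, a factor of $\sqrt{\log\Delta\log\log\Delta}$ remains between our bounds for wirings with triangles. At fan-in two, our constant $c$ is far below $1/2$.

## A Omission Schedule Details

We prove Theorem 2. In each part we find at least $\rho s$ vertices of the gate graph that contain no long path. We then remove the output gate from this set.

### Part (a)

Let $q=\lfloor\Delta/2\rfloor+1$, and color the gates in order with $q$ colors. Since $2q>\Delta$, each gate can take a color used by at most one of its parents. The largest color class has at least $s/q$ vertices and induces a forest directed away from its roots.

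Group its vertices by depth modulo $\lceil1/\eta\rceil$ and discard the smallest group. At least $(1-\eta)s/q$ vertices remain. Every path among them has fewer than $\lceil1/\eta\rceil$ vertices. ∎

### Part (c)

Shearer (1983) proved that a triangle-free graph with $s$ vertices and average degree at most $D>1$ has an independent set of size at least
$$s\,\frac{D\ln D-D+1}{(D-1)^2}\ \ge\ s\,\frac{\ln D-1}{D}.$$
The gate graph has average degree at most $D=2\Delta$. Omit such a set, so that $L=1$. ∎

### Part (b)

Put $D=4\Delta$ and discard the vertices of total degree greater than $D$. At least $s/2$ remain, and we work in the graph they induce.

Let $k$ be the largest integer with $2(4k)^{32k+1}\le D^{1/(16k)}$. For large $D$ it exists and is $\Theta(\sqrt{\log D/\log\log D})$. Set
$$m=4k,\qquad H=32k,\qquad\theta=D^{-1/(16k)},\qquad\text{so that}\qquad 2m^{H+1}\le1/\theta.\tag{2}$$

An *interval of level $\ell$*, for $0\le\ell\le H$, is one of the $m^\ell$ equal parts of $[0,1)$. An *item* is a pair $(v,I)$ of a vertex and an interval. Its weight is $\theta^\ell$, where $\ell$ is the level of $I$.

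A *configuration* is a set of items on distinct vertices such that, for each edge $u\to v$ between chosen vertices, the interval of $u$ lies entirely to the left of that of $v$. Every path among the chosen vertices then has at most $m^H$ vertices. Draw a configuration with probability proportional to the product of its item weights, and let $S$ be its vertex set.

Let $\Gamma(v)$ be the set of parents and children of $v$. We claim that
$$D\Pr[v\in S]+\mathbb E|S\cap\Gamma(v)|\ \ge\ k/2\qquad\text{for every }v.\tag{3}$$
Summing over $v$ gives $2D\,\mathbb E|S|\ge sk/4$. Hence some configuration has at least $sk/(32\Delta)$ vertices, as required.

To prove (3), condition on the items outside $\{v\}\cup\Gamma(v)$. Let $p$ be the conditional probability that $v\in S$. Let $Z$ be the total weight of the compatible configurations on $\Gamma(v)$, including the empty one.

One completion chooses no neighbor and gives $v$ the interval $[0,1)$. It has weight one, so $p\ge1/(1+Z)$. If $Z\le\sqrt D$, then $Dp\ge\sqrt D/2\ge k/2$ and we are done.

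Suppose that $Z>\sqrt D$. Call an item on $\Gamma(v)$ *available* if it is compatible with the conditioned items. Let $W$ be the total weight of the available items. Configurations on $\Gamma(v)$ with at most $k$ items have total weight at most $(1+W)^k$. We show that
$$Z\ge2(1+W)^k.\tag{4}$$

If $W\le\theta^{-4}$, then $2(1+W)^k\le2^{k+1}D^{1/4}\le\sqrt D$ by (2), and (4) follows.

Now let $W>\theta^{-4}$. Since $m\le\theta^{-1/2}$, the available items of level $H$ have total weight at most
$$D(m\theta)^H\le D\theta^{H/2}=1.$$
There are at most $m^H$ intervals of level below $H$. So some interval $I$ of level $\ell<H$ is available to $a$ vertices, where
$$a\theta^\ell\ \ge\ \frac{W-1}{m^H}\ \ge\ \frac{W}{2m^H}\ \ge\ m\theta W.$$
In particular $a\ge m$.

Take any $m$ of these vertices and assign to them, in topological order, the $m$ subintervals of $I$ at level $\ell+1$. They are compatible with each other. They remain compatible with the conditioned items, because their intervals have only shrunk. Therefore
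$$Z\ \ge\ \binom am\theta^{(\ell+1)m}\ \ge\ \Big(\frac{a\theta^{\ell+1}}m\Big)^m\ \ge\ (\theta^2W)^m\ \ge\ W^{2k}\ \ge\ 2(1+W)^k,$$
where the last step uses $W\ge3$. This proves (4).

By (4), given also that $v\notin S$, more than $k$ neighbors are chosen with probability at least $1/2$. The conditional value of the left side of (3) is thus at least $Dp+(1-p)k/2\ge k/2$. ∎

## B Wiring Construction Proofs

Let $n=2^J$, and identify the vertices with $\{0,1\}^J$ in lexicographic order. For a prefix $a$, let $I_a$ be the set of vertices that begin with $a$.

A *random edge of level $j$* is drawn by choosing $a\in\{0,1\}^j$, then $u\in I_{a0}$ and $v\in I_{a1}$, all uniformly. The edge is $u\to v$. For a set $\mathcal J$ of levels, a *random $\mathcal J$-edge* has a uniformly chosen level in $\mathcal J$.

We use the following standard bound (Haussler & Welzl, 1987; Blumer et al., 1989).

**ε-net bound.** Let $\mathcal B$ be a family of subsets of a finite probability space. Let $\Pi(r)$ be the largest number of distinct intersections of its members with a set of at most $r$ points. Draw $m\ge8/\varepsilon$ independent samples. The probability that some member of measure at least $\varepsilon$ contains no sample is at most $2\,\Pi(2m)\,2^{-\varepsilon m/2}$.

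**Lemma 3.** *For every $\gamma\in(0,1/3]$ there is $C_\gamma\ge1$ with the following property. Fix $\beta\in(0,1/2]$ and put $M=\lceil C_\gamma\beta^{-1}\log(1/\beta)\rceil$. Let $\mathcal J$ be a set of at least $J/4$ levels, all below $(1-\gamma)J$. Draw $Mn$ independent $\mathcal J$-edges. With probability $1-o(1)$ as $n\to\infty$, every set of at least $\beta n$ vertices contains a path with more than $2^{(1-\gamma)|\mathcal J|}$ vertices.*

*Proof.* Put $k=\lceil\beta n\rceil$ and $\Lambda=\lfloor2^{(1-\gamma)|\mathcal J|}\rfloor$. Consider a set $S$ of $k$ vertices, a labeling $\ell:S\to[\Lambda]$, and a threshold $r_a\in[\Lambda]$ for each prefix $a$ with length in $\mathcal J$. Define
$$B(S,\ell,r)=\bigcup_a\big\{(u,v):\ u\in S\cap I_{a0},\ v\in S\cap I_{a1},\ \ell(u)\ge r_a\ge\ell(v)\big\}.$$

Suppose that $S$ has no path with more than $\Lambda$ vertices. Label each vertex by the number of vertices on the longest path in $S$ ending there. This labeling strictly increases along edges. So $B(S,\ell,r)$ contains no sampled edge, for any $r$.

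It therefore suffices to prove two things. Every pair $(S,\ell)$ has thresholds that make $B(S,\ell,r)$ large, and with high probability the sample meets every large set of this form.

*Step 1: choosing the thresholds.* Fix $S$ and $\ell$. For a prefix $a$, let $p_i$ and $q_i$ count the vertices with label $i$ in $S\cap I_{a0}$ and $S\cap I_{a1}$. Put
$$w_a=\sum_i\min(p_i,q_i).$$
Choose $r_a$ to be a median of the weights $\min(p_i,q_i)$. Then at least $w_a/2$ vertices of $S\cap I_{a0}$ have label at least $r_a$. Likewise, at least $w_a/2$ vertices of $S\cap I_{a1}$ have label at most $r_a$.

Let $\omega_j=k^{-1}\sum_{|a|=j}w_a$. By convexity, a random edge of level $j$ lies in $B(S,\ell,r)$ with probability at least
$$2^{-j}\sum_{|a|=j}\Big(\frac{2^jw_a}{n}\Big)^2\ \ge\ \Big(\frac1n\sum_{|a|=j}w_a\Big)^2\ \ge\ \beta^2\omega_j^2.\tag{5}$$

Let $X=(X_1,\dots,X_J)$ be uniform on $S$. Then $\omega_j$ is the least possible error in guessing $X_{j+1}$ from $X_1,\dots,X_j$ and $\ell(X)$. Concavity of $h$ gives
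$$\mathrm H\big(X_{j+1}\mid X_1,\dots,X_j,\ell(X)\big)\ \le\ h(\omega_j)\ \le\ 2\sqrt{\omega_j}.$$
Summed over all $J$ levels, the entropies on the left equal
$$\mathrm H(X\mid\ell(X))\ \ge\ J-\log(1/\beta)-\log\Lambda.$$
Each level outside $\mathcal J$ contributes at most one. Hence, for large $n$,
$$\sum_{j\in\mathcal J}2\sqrt{\omega_j}\ \ge\ \gamma|\mathcal J|-\log(1/\beta)\ \ge\ \gamma|\mathcal J|/2.$$
By convexity, the average of $\omega_j^2$ over $\mathcal J$ is at least $(\gamma/4)^4$. By (5), $B(S,\ell,r)$ has measure at least
$$\varepsilon:=\beta^2(\gamma/4)^4.$$

*Step 2: counting intersections.* Fix at most $2Mn$ possible edges, and let $e_u$ be the number of them incident to $u$. There are at most $(e/\beta)^k$ choices of $S$. There are at most $2n^{1-\gamma}$ relevant prefixes and $\Lambda\le n$, so there are $2^{o(n)}$ choices of thresholds.

Once these are fixed, the label of $u$ matters only through $e_u$ one-sided comparisons with fixed numbers. These comparisons have at most $e_u+1$ joint outcomes. Since $\sum_ue_u\le4Mn$, the AM–GM inequality gives
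$$\prod_{u\in S}(e_u+1)\le(1+4M/\beta)^k.$$
For the family of all sets $B(S,\ell,r)$ we obtain
$$\log\Pi(2Mn)\ \le\ \beta n\log\frac{e(1+4M/\beta)}{\beta}+o(n)\ \le\ \beta n\big(\log C_\gamma+O(\log(1/\beta))\big)+o(n),$$
with an absolute implied constant. On the other hand,
$$\varepsilon Mn/2\ \ge\ \tfrac12(\gamma/4)^4C_\gamma\,\beta n\log(1/\beta).$$
When $C_\gamma$ is large enough in terms of $\gamma$, the second quantity exceeds the first by $\Omega(n)$. The $\varepsilon$-net bound completes the proof. ∎

### Proof of Theorem 3

Let $n=2^J$ be the least power of two with $n\ge s$. Put $\beta=\rho/8$ and $\gamma=\min(\delta/2,1/3)$, and take $M$ from Lemma 3. Draw $Mn$ edges from each of three ranges of levels:

- *general* edges, with $0\le j<(1-\gamma)J$;
- *coarse* edges, with $0\le j<J/3$;
- *fine* edges, with $J/3\le j<2J/3$.

With probability $1-o(1)$, Lemma 3 holds for all three samples. Add all edges $v\to v+1$.

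*Degrees and triangles.* Mark a vertex if more than $36M$ sampled edges enter it, or if it is the head of a sampled edge that lies in a triangle.

Each sampled edge touches a given vertex with probability $2/n$. The number touching that vertex is thus a sum of independent indicators with mean $6M$. By the Chernoff bound, it exceeds $36M$ with probability at most $2^{-36M}\le\beta/10$.

The same description gives $\mathbb E\sum_v\deg(v)^2=O(n)$, where $M$ is treated as a constant. This sum bounds the number of pairs with a common neighbor. A sampled edge equals any given pair with probability at most $4n^{-1-\gamma}$. Conditioning on the other edges shows that it lies in a triangle with probability $O(n^{-\gamma})$. The expected number of sampled edges in triangles is therefore $o(n)$.

By Markov's inequality, there is an outcome in which Lemma 3 holds for all three samples and at most $\beta n$ vertices are marked. Fix it. Delete all sampled edges that enter marked vertices, and keep the first $s$ vertices.

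Every triangle contained a sampled edge, so none remains. The in-degree is at most $36M+1=O_\delta(\rho^{-1}\log(1/\rho))$. This proves properties 1 and 2.

*Paths.* A set of at least $\rho s\ge4\beta n$ vertices contains a set $U$ of at least $3\beta n$ unmarked vertices. No edge inside $U$ was deleted. The general edges give a path in $U$ with at least $n^{(1-\gamma)^2}\ge s^{1-\delta}$ vertices.

*Combs.* Put $t=\lceil s^{1/5}\rceil$. For the coarse and the fine sample, Lemma 3 gives paths with at least $2^{(2/3)(J/3-1)}\ge t+1$ vertices.

Call $v\in U$ *good* if it ends a path of $t+1$ vertices in $U$ made of fine edges. The vertices of $U$ that are not good contain no such path, so there are fewer than $\beta n$ of them. The good vertices therefore contain a path $v_1,\dots,v_t$ of coarse edges. Attach to each $v_i$ its fine path.

A coarse edge strictly increases the prefix of length $\lceil J/3\rceil$, and a fine edge preserves it. The $t$ fine paths thus have different prefixes and are disjoint. They form a comb of order $t$. ∎

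## C Negative Result Proofs

### Proof of Theorem 4

The graph used in Section 6 has in-degree $\Delta_0\le C_0(4/\rho)\log(4/\rho)$. The gates in (1) have fan-in at most
$$2\Delta_0+b+2\ \le\ C\rho^{-1}\log(1/\rho)$$
for some $C=C(\delta)\ge1$ and all $\rho\le1/2$. With $\rho=C\log\Delta/\Delta$ we have $1/\rho\le\Delta$, so the fan-in is at most $\Delta$.

Fix a schedule. There are at most $2^s$ possible omitted sets, so one set $S$ is used for a set $K$ containing at least a $2^{-s}$ fraction of the keys. Take $S'$ and $i(v)$ from Lemma 2. Call $x_{v,i(v)}$ the *free input* of $v\in S'$, and write $w_v=\kappa_{v,i(v)}$. Every vector $w\in\{0,1\}^{S'}$ arises from some key in $K$.

Since $|S'|\ge\rho s/4$, the set $S'$ contains a path and a comb as in Theorem 3. Let $A$ be either one, and let $v^*$ be its last vertex. We use inputs of the following form.

- For $v\in A$, the control bits are one exactly on the edges of $A$. All data bits other than the free input are zero.
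- For $v<v^*$ outside $A$, all inputs of $v$ are zero.
- For $v>v^*$, we set $c_{v,v-1}=1$ and all other inputs of $v$ to zero.

Because $A\subseteq S$, equation (1) gives, for every key in $K$ and every written gate $v$,
$$z_v=0\ \text{ if }v<v^*,\qquad z_v=z_{v^*}=y\ \text{ if }v>v^*.\tag{6}$$
The whole training example is therefore a fixed function of the input and the answer. The answer depends on the key only through $w$.

**Part (a).** Let $A$ be a path with $t\ge s^{1-\delta}$ vertices. Set $o_v=a_v=0$ on $A$, and put a uniform vector $\xi\in\{0,1\}^A$ on the free inputs. Then
$$y=\bigoplus_{v\in A}w_v\xi_v,$$
and all $2^t$ parities occur. We finish with the standard Fourier argument for parities (Kearns, 1998).

By (6), every query has the form $\psi_0(\xi)+(-1)^y\psi_1(\xi)$ with $|\psi_1|\le1$. Its expectation is $\mathbb E\psi_0+\widehat{\psi_1}(w)$. Let the oracle answer $\mathbb E\psi_0$ whenever this is within tolerance. By Parseval's identity, this answer is valid for all but $\tau^{-2}$ of the $2^t$ parities.

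Fix the learner's random choices and consider the run with these default answers. It is the actual run for all but $Q\tau^{-2}$ parities. Again by Parseval, its hypothesis has error at most $1/2-\tau$ for at most $\tau^{-2}$ parities. The success probability on a uniformly chosen parity is thus at most $(Q+1)\tau^{-2}2^{-t}$. This proves (a).

**Part (b).** In the distribution of (a), every input other than $\xi$ is constant. Change the gate functions so that they ignore those inputs and use the constants instead. The wiring is unchanged, so a structural schedule still omits $S$. Equation (6) and the parity formula now hold for every $x\in\{0,1\}^d$. The Fourier argument applies to uniform $x$.

**Part (c).** Suppose that a polynomial-time learner exists. To learn DNF formulas with at most $r$ terms on $r$ variables, for large $r$, take $s=(2r)^5$. Let $A$ be a comb of order $2r$, and set $o_v=1$ throughout $A$.

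Associate the first $2r$ vertices of each tooth with the $2r$ literals. Given an assignment $\xi\in\{0,1\}^r$, set the free input of each such vertex to the negation of its literal. Set $a_v=1$ on the last of these vertices in each tooth, and $a_v=0$ elsewhere. Set the free inputs of the spine to zero.

The vertex just before the spine in a tooth computes
$$\neg\bigvee_v\big(w_v\wedge\neg\,\mathrm{lit}_v(\xi)\big)=\bigwedge_{v:\,w_v=1}\mathrm{lit}_v(\xi),$$
where $v$ ranges over the first $2r$ vertices of that tooth. The spine computes the OR of these conjunctions. An unused tooth can select two contradictory literals. Hence every DNF formula of the given size is the answer function of some key in $K$.

By (6), a labeled DNF example can be converted into an exact training example for that key, without knowing the key. Run the learner on the converted examples and compose its hypothesis with the map $\xi\mapsto x$. This preserves the error.

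The reduction needs only the wiring, $S$, the comb and the indices $i(v)$. These have size polynomial in $r$ and depend on neither the formula nor its distribution. Supplying them as advice contradicts the DNF assumption. ∎

### Proof of the second item of Corollary 1

Use construction (1) with $\rho=1/2$, with $\delta/2$ in place of $\delta$, and with $n$ gates. Its fan-in is a constant that depends only on $\delta$.

Replace each gate by a block of at most $g=g(\delta)$ gates of fan-in two. The block first computes the bits of $T_v$. It then computes their XOR and their OR, selects one by $o_v$, and adds $a_v$. The key enters only through the gates $\kappa_{v,i}\wedge x_{v,i}$, each of which copies an input or outputs zero. The wiring is therefore independent of the key.

Take $n=\lfloor s/g\rfloor$, and add constant gates at the start to reach $s\le2gn$ gates. Choose $c\in(0,1/2]$ with $h(c)\le1/(2g)$. There are at most $2^{h(c)s}\le2^n$ written sets of size at most $cs$. One of them is used for at least a $2^{-n}$ fraction of the keys. Since $h(c)\ge2c$, it meets at most $cs\le n/2$ blocks.

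Let $S$ be the set of blocks it does not meet. Apply Lemma 2 with $n$ in place of $s$, and choose $A$ and the inputs as before.

In a block outside $A$, all data bits are zero and all control, mode and negation bits are fixed. Each bit of $T_v$ is either zero or the answer. Thus every written gate is a fixed function of the answer, independent of the key. This is the only property of (6) used above, so conclusions (a)–(c) follow, since $n^{1-\delta/2}\ge s^{1-\delta}$ for large $s$. ∎
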